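# A generalized Jeffreys prior gives the minimax entropy risk of nonregular families with local limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarke and Barron (1994) found the minimax relative entropy risk of a smooth parametric family to within $o(1)$. We extend their theorem to families whose densities may have jumps or singularities. Consider an identifiable i.i.d. family that obeys an upper bound on Hellinger distances at a rate $\delta_n$, and whose local experiments converge at almost every parameter. We show that the minimax and maximin risks on a compact set $K$ equal $\log(\int_KJ/\det\delta_n)+o(1)$ whenever the integral is positive. Here $J$ is an explicit functional of the limit experiment. Under a matching lower bound on Hellinger distances, the prior proportional to $J$ is asymptotically least favorable, and no other fixed prior is. We then prove that the local experiments converge automatically if the family is locally Lipschitz in total variation in some coordinates and in Hellinger distance in the others. In that case $J$ is Jeffreys' density times a factor determined by a Poisson process of hyperplanes.

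*AMS Subject Classification:* Primary 62C10, 62C20; secondary 62B15, 62F15.

*Key words:* Minimax risk; mutual information; reference priors; nonregular models; limits of experiments; bounded variation.

## 1. Introduction

The reference prior method of Bernardo (1979) selects a prior by maximizing, asymptotically, the mutual information between parameter and sample. For smooth families, Clarke and Barron (1994) proved that this leads to Jeffreys' prior, and that the maximal value solves a minimax problem. The criterion itself makes no reference to smoothness. It applies equally to an unknown endpoint, an unknown support or an unknown separating hyperplane, where Fisher information is not available. This paper solves the minimax problem for such models.

Let $\{p_\theta:\theta\in\Omega\}$ be probability densities with respect to a $\sigma$-finite measure $\lambda$, with $\Omega\subset\mathbb R^d$ open. Write $P_\theta^n$ for the law of $n$ independent observations and $D$ for relative entropy. A prior $W$ has mixture $M_{n,W}=\int P_\theta^n\,W(d\theta)$, whose risk and Bayes risk are

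$$R_n(\theta,W)=D(P_\theta^n\|M_{n,W}),\qquad R_n(W)=\int R_n(\theta,W)\,W(d\theta).$$

The second quantity is the mutual information $I(\Theta;X^n)$. For compact $K\subset\Omega$, the minimax and maximin risks are

$$R_n=R_n(K)=\inf_Q\sup_{\theta\in K}D(P_\theta^n\|Q),\qquad R_n^*=\sup_{W(K)=1}R_n(W)\le R_n.$$

Priors $W_n$ on $K$ are *asymptotically least favorable* if $R_n-R_n(W_n)\to0$. For identifiable, twice differentiable families satisfying moment conditions, with positive definite Fisher information $I(\theta)$, Clarke and Barron proved

$$R_n=\frac d2\log\frac n{2\pi e}+\log\int_K\sqrt{\det I(\theta)}\,d\theta+o(1).\tag{1.1}$$

They also showed that Jeffreys' prior is the only continuous positive prior that is asymptotically least favorable.

Much later work concerns families estimable at rate $\sqrt n$. Scholl (1998) proved that the exact maximizers converge weakly to Jeffreys' prior. Xie and Barron (1997) obtained (1.1) on the whole multinomial simplex, and Baniasadi et al. (2026) gave finite-sample bounds there. Takeuchi and Barron (2024) treated minimax regret. For much more general families, Haussler and Opper (1997) identified the coefficient of $\log n$, but not the constant term that selects the prior.

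For discontinuous densities, Ghosal and Samanta (1997) expanded the Bayes risk of a fixed prior in one-parameter families, and Ghosal (1997) added regular coordinates to the one nonregular coordinate. Berger, Bernardo and Sun (2009) gave a general limiting formula for one-dimensional reference priors. Comparing fixed priors in the limit does not determine $R_n$, because the exact maximizers change with $n$ and are typically discrete.

We have two goals. The first, reached in Theorem 1, is the formula

$$R_n=\log\frac1{\det\delta_n}+\log\int_KJ(\theta)\,d\theta+o(1),\qquad J(\theta)=\exp\Big\{-E\log\int_{\mathbb R^d}Z_\theta(u)\,du\Big\},\tag{1.2}$$

valid when $\int_KJ>0$. Here $\delta_n$ is the matrix of local rates and $Z_\theta$ is the limiting likelihood ratio process, which may be of any type. We assume identifiability, an upper bound on Hellinger distances, and existence of the local limit almost everywhere. The convergence need not be uniform, although $R_n$ involves a supremum over all of $K$.

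The second goal, reached in Theorem 2, is to remove the assumption of a local limit. A Lipschitz condition, in total variation for $k$ coordinates and in Hellinger distance for the rest, forces a local limit almost everywhere and determines its form. Poisson limits for piecewise smooth densities are classical; see Ibragimov and Has'minskii (1981), Pflug (1983) and Chernozhukov and Hong (2004). We assume nothing about the number or shape of the discontinuities, or about differentiability between them. The case $k=0$ gives (1.1). To our knowledge, neither theorem was previously available in this generality.

Section 2 states the results, Sections 3 and 4 prove them, and Section 5 gives interpretations and examples.

## 2. Conditions and statements of the main results

We write $|u|$ for the maximum norm and $H(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2$. "Almost every $\theta$" refers to Lebesgue measure. A *rate* is a sequence of diagonal matrices $\delta_n\to0$ with positive entries such that, for some $C_0\ge1$ and $0<a\le1$,

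$$\delta_{m,i}\le C_0(n/m)^{1/a}\,\delta_{n,i}\qquad(m\le n,\ 1\le i\le d).\tag{2.1}$$

This allows a different power of $n$ in each coordinate, as well as logarithmic factors.

**Condition 1.** The map $\theta\mapsto P_\theta$ is one-to-one.

**Condition 2.** On each compact subset of $\Omega$ there is a constant $L$ such that $nH^2(\theta,\theta')\le L$ whenever $|\delta_n^{-1}(\theta'-\theta)|\le1$.

Condition 2 makes $\theta\mapsto p_\theta$ continuous in $L^1$, so we may take the densities jointly measurable.

For points $\mathbf u=(u_1,\dots,u_r)$ of $\mathbb R^d$ and positive weights $\mathbf z=(z_1,\dots,z_r)$ summing to one, put

$$\psi_n(\theta;\mathbf u,\mathbf z)=n\Big(1-\int\prod_jp_{\theta+\delta_nu_j}^{z_j}\,d\lambda\Big).$$

The *Hellinger transform* of an experiment with densities $q_u$ is $\int\prod_jq_{u_j}^{z_j}$. For the local experiment $\{P^n_{\theta+\delta_nu}\}_u$ it equals $(1-\psi_n/n)^n$.

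**Condition 3.** For almost every $\theta$, the limit $\psi(\theta;\mathbf u,\mathbf z)=\lim_n\psi_n(\theta;\mathbf u,\mathbf z)$ exists for all $r,\mathbf u,\mathbf z$.

The last condition is needed only for the statements about fixed priors.

**Condition 4.** On each compact subset of $\Omega$ there is a constant $\kappa>0$ such that $nH^2(\theta,\theta')\ge\kappa$ whenever $|\delta_n^{-1}(\theta'-\theta)|>1$.

We use the following standard result; see Le Cam (1986) or Strasser (1985). Likelihood ratios always refer to absolutely continuous parts.

**Theorem 0.** *Suppose the Hellinger transforms of experiments $\{P_{n,u}\}_u$ converge for all $\mathbf u$ and all rational $\mathbf z$. Then they converge for all $\mathbf z$ to the transform of an experiment $\{Q_u\}_u$. The finite-dimensional laws of $dP_{n,u}/dP_{n,0}$ under $P_{n,0}$ converge to those of $dQ_u/dQ_0$ under $Q_0$, and these laws are determined by the limiting transform.*

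Where the limit in Condition 3 exists, let $\{Q_u\}$ have transform $e^{-\psi(\theta;\cdot)}$, and let $Z_\theta(u)=dQ_u/dQ_0$ under $Q_0$. Define $J(\theta)$ by (1.2), with $e^{-\infty}=0$. We shall see that $J$ is well defined, measurable and locally bounded. Put

$$V(K)=\int_KJ(\theta)\,d\theta.$$

When $V(K)>0$, let $W^*$ be the prior with density $J/V(K)$ on $K$.

**Theorem 1.** *Assume Conditions 1–3, and let $K\subset\Omega$ be compact and nonempty.*

*(a) The minimax and maximin risks satisfy*

$$\lim_{n\to\infty}e^{R_n}\det\delta_n=\lim_{n\to\infty}e^{R_n^*}\det\delta_n=V(K).\tag{2.2}$$

*(b) If $V(K)>0$, every asymptotically least favorable sequence of priors converges weakly to $W^*$.*

*(c) Assume also Condition 4, and let $K$ have positive Lebesgue measure. Then $V(K)>0$, and for every prior $W$ on $K$,*

$$\lim_{n\to\infty}\,[R_n-R_n(W)]=D(W\|W^*)\in[0,\infty].\tag{2.3}$$

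*Thus $W^*$ is the unique asymptotically least favorable fixed prior.*

*Under the same assumptions, suppose that $\theta_n\to\theta$ in $K$ and $\psi_n(\theta_n;\cdot)\to\psi(\theta;\cdot)$. Let $w$ be a bounded prior density that vanishes off $K$ and is continuous and positive at $\theta$. Then*

$$R_n(\theta_n,w)=\log\frac1{\det\delta_n}+\log\frac{J(\theta)}{w(\theta)}+o(1).\tag{2.4}$$

For the second theorem, write $\theta=(\xi,\eta)\in\mathbb R^k\times\mathbb R^l$, where $k$ or $l$ may be zero.

**Condition L.** Every point of $\Omega$ has a neighborhood on which, for some $L$,

$$\|p_{\xi,\eta}-p_{\xi',\eta}\|_1\le L|\xi-\xi'|,\qquad H((\xi,\eta),(\xi,\eta'))\le L|\eta-\eta'|.$$

Under this condition $\zeta_\theta=\sqrt{p_\theta}$ has, at almost every $\theta$, an $L^2$ gradient $\dot\zeta_\theta$ with respect to $\eta$. The Fisher information for $\eta$ is $I(\theta)=4\int\dot\zeta_\theta\dot\zeta_\theta^{\,t}\,d\lambda$.

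We show in Section 4 that, for each $\eta$ and almost every $x$, the function $\xi\mapsto p_{\xi,\eta}(x)$ has locally bounded variation. On its jump set $\Sigma_{x,\eta}$ it has one-sided values $p^+>p^-$ and a unit normal $\nu$ pointing toward the larger value. Define measures $\Pi_\theta$ on $S^{k-1}\times[0,1)$ by

$$\iint F(\xi,\nu,\rho)\,\Pi_{\xi,\eta}(d\nu,d\rho)\,d\xi=\int\lambda(dx)\int_{\Sigma_{x,\eta}}F\Big(\xi,\nu,\frac{p^-}{p^+}\Big)\,p^+\,\mathcal H^{k-1}(d\xi)\tag{2.5}$$

for measurable $F\ge0$, where $\mathcal H^{k-1}$ is Hausdorff measure. The proof shows that these measures exist and that $\int(1-\rho)\,d\Pi_\theta<\infty$.

Let $\sigma_\rho(s)=1$ for $s>0$ and $\sigma_\rho(s)=\rho$ for $s\le0$. Let $(s_i,\nu_i,\rho_i)$ be the points of a Poisson process with intensity $\sigma_\rho(s)\,ds\,\Pi_\theta(d\nu,d\rho)$, and set

$$Z^{\circ}_\theta(u)=\exp\Big\{-\int(1-\rho)\,\nu\cdot u\,d\Pi_\theta\Big\}\prod_i\frac{\sigma_{\rho_i}(s_i+\nu_i\cdot u)}{\sigma_{\rho_i}(s_i)},\qquad u\in\mathbb R^k.\tag{2.6}$$

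**Theorem 2.** *Condition L implies Conditions 2 and 3, with rate $n^{-1}$ for $\xi$ and $n^{-1/2}$ for $\eta$. For almost every $\theta$,*

$$J(\theta)=\frac{\sqrt{\det I(\theta)}}{(2\pi e)^{l/2}}\,\exp\Big\{-E\log\int_{\mathbb R^k}Z^{\circ}_\theta(u)\,du\Big\},\tag{2.7}$$

*where a factor belonging to dimension zero is read as one.*

**Corollary.** *If a one-to-one family satisfies Condition L, then for every compact $K$ with $V(K)>0$,*

$$R_n=\Big(k+\frac l2\Big)\log n+\log V(K)+o(1).$$

*If also $H^2(\theta,\theta')\ge c(|\xi-\xi'|+|\eta-\eta'|^2)$ on each compact set, for some $c>0$, then the prior proportional to (2.7) is the unique asymptotically least favorable fixed prior.*

The starting point of the proof is the identity

$$R_n(\theta,w)+\log\det\delta_n=-E_\theta\log\int w(\theta+\delta_nu)\,Z_{n,\theta}(u)\,du,\qquad Z_{n,\theta}(u)=\frac{p^n_{\theta+\delta_nu}}{p^n_\theta}.\tag{2.8}$$

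It suggests that $w\propto J$ equalizes the risk. This can fail on the boundary of $K$ and at exceptional interior points. We therefore use a local upper envelope of a finite-sample version of $J$, which controls the risk at every point. The finite-sample version is a truncated form of Bernardo's formula $\exp E_\theta\log w(\theta\mid X^n)$.

## 3. Proof of Theorem 1

Fix a compact $K'\subset\Omega$ containing $K$ in its interior. Constants $C,c$ may change from line to line and do not depend on $n$.

**Continuity estimates.** Let $\theta$ and $\theta+\delta_nu$ lie in $K'$, with $0<|u|\le1/C_0$. Put $m=\lfloor n(C_0|u|)^{-a}\rfloor\ge n$. By (2.1), $|\delta_m^{-1}\delta_nu|\le1$, so Condition 2 gives $nH^2(\theta,\theta+\delta_nu)\le Ln/m\le C|u|^a$. Hence

$$\|P^n_\theta-P^n_{\theta+\delta_nu}\|_1\le C|u|^{a/2}.\tag{3.1}$$

After enlarging $C$, this holds for all $u$ with $\theta+\delta_nu\in K'$. The bound passes to any two members of a limit experiment. Each limit experiment is therefore dominated and has jointly measurable densities.

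For $\mathbf b\in[0,\infty)^r$ define

$$\Phi(\mathbf b)=\sum_jz_jb_j-\prod_jb_j^{z_j},\qquad \Psi(\mathbf b)=\Phi(b_1^2,\dots,b_r^2),\qquad \operatorname{osc}\mathbf b=\max_jb_j-\min_jb_j.$$

Then $\psi_n=n\int\Phi((p_{\theta+\delta_nu_j})_j)\,d\lambda$. For every $\varepsilon>0$,

$$0\le\Psi(\mathbf b)\le C(\operatorname{osc}\mathbf b)^2,\qquad|\Psi(\mathbf b)-\Psi(\mathbf c)|\le\varepsilon(\operatorname{osc}\mathbf c)^2+C_\varepsilon|\mathbf b-\mathbf c|^2.\tag{3.2}$$

Indeed, $\Psi$ is continuous and homogeneous of degree two. It is smooth near $(1,\dots,1)$, where it vanishes with its gradient. This gives the first bound. The first bound gives the second when $|\mathbf b-\mathbf c|\ge t\operatorname{osc}\mathbf c$, for any fixed $t\in(0,1/4)$. Otherwise normalize so that $\max_jc_j=1$. If $\operatorname{osc}\mathbf c\le1/2$, the mean value theorem bounds the difference by $Ct(\operatorname{osc}\mathbf c)^2$. If $\operatorname{osc}\mathbf c>1/2$, use uniform continuity. Taking $t$ small proves (3.2).

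Consequently the $\psi_n$ are locally uniformly bounded and are equicontinuous in $\mathbf u$ on bounded sets.

**Shift invariance.** The next observation is due to Le Cam; see Le Cam (1986). Writing $\mathbf u+v=(u_j+v)_j$, we have

$$\psi_n(\theta;\mathbf u+v,\mathbf z)=\psi_n(\theta+\delta_nv;\mathbf u,\mathbf z).$$

By bounded convergence, $\psi_n\to\psi$ in $L^1_{\rm loc}(d\theta)$. Translation is continuous in $L^1$, so

$$\psi(\theta;\mathbf u+v,\mathbf z)=\psi(\theta;\mathbf u,\mathbf z)\tag{3.3}$$

for almost every $\theta$. Using rational arguments and continuity, we obtain one set of full measure on which the limit exists and (3.3) holds for all $\mathbf u,v,\mathbf z$. Call its points *typical*.

**The truncated integral.** For integers $S\ge1$ and $n$ large, put

$$Y_{n,S}=\int_{|u|\le S}Z_{n,\theta}(u)\,du,\qquad G_{n,S}(\theta)=E_\theta\log Y_{n,S}\qquad(\theta\in K).$$

Define $Y_S$ and $G_S(\theta)$ in the same way from $Z_\theta$. With $\gamma=a/(8d)$, we claim that

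$$E_\theta Y_{n,S}\le(2S)^d,\qquad E_\theta Y_{n,1}^{-\gamma}\le C.\tag{3.4}$$

The first bound is immediate. For the second, let $0<t\le1$ and $A=\{p_\theta^n>0,\ Y_{n,1}<t\}$. Then

$$\int_{|u|\le1}P^n_{\theta+\delta_nu}(A)\,du=E_\theta Y_{n,1}1_A\le t.$$

Averaging (3.1) over $|u|\le h\le1$ gives $P_\theta^n(A)\le th^{-d}+Ch^{a/2}$. With $h=t^{1/(2d)}$ this is at most $Ct^{2\gamma}$, which proves (3.4).

The same argument applies to the limit experiment. Thus $G_{n,S}$ and $G_S$ lie between $-C$ and $d\log(2S)$. By monotone convergence $e^{-G_S}\downarrow J$, and $J\le e^C$.

If $\theta_n\in K$ and $\psi_n(\theta_n;\cdot)\to\psi(\theta;\cdot)$, then

$$G_{n,S}(\theta_n)\to G_S(\theta).\tag{3.5}$$

To see this, note that by (3.1) Riemann sums approximate $Y_{n,S}$ in mean, uniformly in $n$, and likewise $Y_S$. Theorem 0 then gives $Y_{n,S}\to Y_S$ in law, and (3.4) makes the logarithms uniformly integrable. The same argument with $n$ fixed shows that $G_{n,S}$ is continuous in $\theta$. In particular $J$ is measurable.

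At a typical $\theta$, equicontinuity and (3.3) show that (3.5) applies whenever $\delta_n^{-1}(\theta_n-\theta)$ is bounded.

**The upper bound.** Fix $S$ and define

$$f_n(\theta')=\sup\big\{e^{-G_{n,S}(\theta)}:\theta\in K,\ |\delta_n^{-1}(\theta'-\theta)|\le S\big\},$$

with $\sup\emptyset=0$. These functions are upper semicontinuous, uniformly bounded, and eventually supported in $K'$. Let $w_n=f_n/\int f_n$.

For every $\theta\in K$ and $|u|\le S$ we have $f_n(\theta+\delta_nu)\ge e^{-G_{n,S}(\theta)}$. Restricting the integral in (2.8) to $|u|\le S$ therefore gives

$$\sup_{\theta\in K}R_n(\theta,w_n)+\log\det\delta_n\le\log\int f_n.$$

Off $K$, the sequence $f_n(\theta')$ is eventually zero. At typical points of $K$ it tends to $e^{-G_S(\theta')}$, by (3.5). Apply dominated convergence, first in $n$ and then in $S$, to get

$$\limsup_ne^{R_n}\det\delta_n\le V(K).\tag{3.6}$$

**The risk at separated points.** For $\kappa>0$, let $K_\kappa$ be the set of $\theta\in K$ such that

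$$mH^2(\theta,\theta')\ge\kappa\quad\text{for all }m\ge1\text{ and }\theta'\in K'\text{ with }|\delta_m^{-1}(\theta'-\theta)|>1.$$

This set is closed. Under Condition 4 it equals $K$ for some $\kappa$. In this step constants may depend on $\kappa$.

Let $\theta\in K_\kappa$, $\theta+\delta_nu\in K'$ and $|u|>1$. Apply the definition with $m=\min\{n,\lceil n(2C_0/|u|)^a\rceil\}$, which (2.1) permits. Since (2.1) also gives $|u|\le Cn^{1/a}$, we have $n/m\ge c|u|^a$. Hence

$$E_\theta Z_{n,\theta}(u)^{1/2}=\big(1-\tfrac12H^2(\theta,\theta+\delta_nu)\big)^n\le e^{-c|u|^a}.$$

Let $T_{n,S}$ be the integral of $Z_{n,\theta}$ over $\{u:|u|>S,\ \theta+\delta_nu\in K'\}$. We bound it by the discretization of Ibragimov and Has'minskii (1981, Chapter I). Divide the part of this region with $j<|u|\le j+1$ into at most $Cj^{d-1}h^{-d}$ cells of diameter at most $h\le1$. On each cell replace $Z_{n,\theta}$ by its value at one point of the cell. By (3.1) and subadditivity of the square root, this shell contributes to $E_\theta T_{n,S}^{1/2}$ at most

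$$Cj^{d-1}h^{-d}e^{-cj^a}+(Cj^{d-1}h^{a/2})^{1/2}.$$

With $h=j^{-2(d+3)/a}$ this is at most $Cj^{-2}$. Thus $E_\theta T_{n,S}^{1/2}\le C/S$. The inequality $\log(1+x)\le(2/\gamma)x^{\gamma/2}$, Cauchy–Schwarz and (3.4) now give, for each $M>0$,

$$E_\theta\log(1+MT_{n,S}/Y_{n,S})\le C_MS^{-\gamma},\tag{3.7}$$

uniformly on $K_\kappa$.

Suppose $\theta_n\to\theta$ in $K_\kappa$ and $\psi_n(\theta_n;\cdot)\to\psi(\theta;\cdot)$. Let $w$ be a bounded density on $K'$ that is continuous and positive at $\theta$. The integral in (2.8), taken at $\theta_n$, lies between

$$(w(\theta)-o(1))Y_{n,S}\quad\text{and}\quad(w(\theta)+o(1))Y_{n,S}+\|w\|_\infty T_{n,S},$$

where the $o(1)$ terms are nonrandom. Use (3.5) and (3.7), and then let $S\to\infty$. This proves (2.4) for such sequences.

Let $\bar w$ be the uniform density on $K'$. The same estimates with $S=1$ show that $R_n(\theta,\bar w)+\log\det\delta_n$ is bounded uniformly on $K_\kappa$ for large $n$. Its limit is $\log(J/\bar w)$ almost everywhere there. In particular, $J$ is essentially bounded away from zero on $K_\kappa$.

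**The Bayes risk.** For any prior $W$ on $K_\kappa$,

$$R_n(W)=\int R_n(\theta,\bar w)\,W(d\theta)-D(M_{n,W}\|M_{n,\bar w}).\tag{3.8}$$

The last term increases to the relative entropy between the two laws of the infinite sample. We show that this limit is $D(W\|\bar w)$, by the consistency argument of Doob (1949).

Take a dense sequence $(\theta_i)$ in $K'$. By Condition 1 and $L^1$ continuity, the probabilities of the sets $\{p_{\theta_i}>p_{\theta_j}\}$ define a continuous injection of $K'$ into a countable product of intervals. Its inverse is continuous by compactness. By the strong law of large numbers, $\theta$ is therefore recovered almost surely by a measurable function of the infinite sample. Data processing in both directions gives the claim.

Bounded convergence in (3.8) now yields

$$\lim_n\,[R_n(W)+\log\det\delta_n]=\int w\log\frac Jw\tag{3.9}$$

if $W$ has a density $w$ with $D(W\|\bar w)<\infty$. Otherwise the limit is $-\infty$.

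**The lower bound.** We show that $J(\theta)=0$ at any typical $\theta\in K$ lying in no $K_\kappa$.

For such a point there are $m_j$ and $\theta_j\in K'$ with

$$m_jH^2(\theta,\theta_j)\to0,\qquad|\delta_{m_j}^{-1}(\theta_j-\theta)|>1.$$

Take $m_j$ to be the least integer with the second property. Condition 1 and compactness give $\theta_j\to\theta$, so $m_j\to\infty$. By minimality and (2.1), the vectors $\delta_{m_j}^{-1}(\theta_j-\theta)$ are bounded. Let $u$ be a limit point. Then $|u|\ge1$, and (3.1) gives $Q_u=Q_0$.

By (3.3), $Q_{v+u}=Q_v$ for every $v$. So the integral of $Z_\theta$ over each of the disjoint cubes $3ju+[-1,1]^d$, $j\in\mathbb Z$, almost surely equals $Y_1$. Since $Y_1>0$ almost surely, $\int Z_\theta=\infty$ and $J(\theta)=0$.

It follows that $V(K_\kappa)\uparrow V(K)$ as $\kappa\downarrow0$. Whenever $V(K_\kappa)>0$, apply (3.9) to $w=J1_{K_\kappa}/V(K_\kappa)$. This gives

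$$\liminf_ne^{R_n^*}\det\delta_n\ge V(K_\kappa).$$

Together with (3.6) and $R_n^*\le R_n$, this proves (a). Under Condition 4 we may take $K_\kappa=K$. Then (3.9) gives (2.3), which completes (c).

**Convergence of least favorable priors.** Partition $K$ into its nonempty intersections $A_1,\dots,A_N$ with a grid of half-open cubes. Put $e_{ni}=\exp R_n(\bar A_i)$ and $\pi_{ni}=e_{ni}/\sum_je_{nj}$. The chain rule for mutual information gives, for any prior $W$ on $K$,

$$R_n(W)\le\sum_iW(A_i)\log\frac{e_{ni}}{W(A_i)}=\log\sum_ie_{ni}-\sum_iW(A_i)\log\frac{W(A_i)}{\pi_{ni}}.\tag{3.10}$$

The sets $\bar A_i\setminus A_i$ are Lebesgue null. Hence (a) gives $\log\sum_ie_{ni}=R_n+o(1)$ and $\pi_{ni}\to W^*(A_i)$. If $R_n-R_n(W_n)\to0$, then (3.10) and Pinsker's inequality give $W_n(A_i)\to W^*(A_i)$. The grid may be arbitrarily fine, so (b) follows. $\square$

## 4. Proof of Theorem 2

Condition 2 follows from Condition L, the inequality $H^2(\theta,\theta')\le\|p_\theta-p_{\theta'}\|_1$ and the triangle inequality. The other assertions are local, so we work in a box on which Condition L holds.

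We first fix $\eta$, suppress it, and treat $\xi$, assuming $k\ge1$. The idea of differentiating an $L^1$-valued map through a family of functions of bounded variation, discarding a bad set of small total variation, comes from Cheeger and Kleiner (2010). We apply it to the nonlinear functional $\Phi$.

**Bounded variation.** Write $f_x(\xi)=p_\xi(x)$. For a mollifier $\chi_t$ at scale $t$,

$$\int|\nabla(f_x*\chi_t)(\xi)|\,\lambda(dx)\le\int\|p_{\xi-y}-p_\xi\|_1\,|\nabla\chi_t(y)|\,dy\le C.$$

Lower semicontinuity of the variation and Fatou's lemma give

$$\int|Df_x|(O)\,\lambda(dx)\le C\operatorname{vol}(O)\quad\text{for open sets }O.\tag{4.1}$$

Thus $f_x$ has bounded variation for almost every $x$.

We recall the structure of a nonnegative function $f$ of bounded variation; see Ambrosio, Fusco and Pallara (2000, Theorems 2.22, 2.56, 3.78 and Proposition 3.92). Write $g_n(v)=f(y+v/n)$. Then $|Df|$-almost every $y$ is of one of two kinds.

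* *A jump point.* Here $g_n\to f^+\sigma_\rho(\nu\cdot v)$ in $L^1_{\rm loc}$, with $f^+>0$, $\rho<1$ and $\nu$ a unit vector. Moreover $|Dg_n|$ converges vaguely to $f^+(1-\rho)\mathcal H^{k-1}$ on $\nu^\perp$.
* *A diffuse point.* Here $g_n$ tends in $L^1_{\rm loc}$ to a positive constant, and $|Dg_n|\to0$ vaguely. At these points we put $\rho=1$ and let $\nu$ be a fixed unit vector.

The second description uses that the diffuse part of $Df$ charges neither the set where the approximate limit of $f$ is zero nor any set of $\sigma$-finite $\mathcal H^{k-1}$ measure. In addition, $|Df|$-almost every $y$ is a Lebesgue point of $(\nu,\rho)$ with respect to $|Df|$.

For $f=f_x$, these objects are obtained from local integrals by countable limiting operations. They are therefore jointly measurable in $x$, $y$ and $\eta$.

Put $\Lambda(dx,dy)=|Df_x|(dy)\,\lambda(dx)$. By (4.1), the image of $\Lambda$ under $(x,y)\mapsto(y,\nu,\rho)$ disintegrates as $dy\,N_y(d\nu,d\rho)$, with $N_y$ of bounded total mass. The measure $\Pi_y=N_y/(1-\rho)$ on $\{\rho<1\}$ satisfies (2.5).

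**A comparison for one function.** Fix $\mathbf u$, $\mathbf z$ and a continuous, compactly supported probability density $\varphi$ on $\mathbb R^k$. Define

$$\Gamma(y,\nu,\rho)=\frac1{1-\rho}\int_{\mathbb R}\varphi(y+s\nu)\,\Phi\big((\sigma_\rho(s+\nu\cdot u_j))_j\big)\,ds,\qquad\Gamma(y,\nu,1)=0.$$

The integrand vanishes outside a fixed bounded range of $s$. By (3.2), $\Gamma\le C(1-\rho)$. So $\Gamma$ is continuous and has compact support. For $g\ge0$ of locally bounded variation and $h\in\mathbb R^k$, set

$$\mathcal F_h(g)=\int\varphi(v-h)\,\Phi\big((g(v+u_j))_j\big)\,dv,\qquad\mathcal G_h(g)=\int\Gamma(y-h,\nu_g(y),\rho_g(y))\,|Dg|(dy).$$

Choose an open Euclidean ball $B_R$ about zero containing each $\operatorname{supp}\varphi+u_j$ and the $y$-support of $\Gamma$.

For $b>0$, $t\ge0$ and $1\le q\le2$ we have $(\sqrt t-\sqrt b)^2\le|t-b|^qb^{1-q}$. Combine this with (3.2) and the Sobolev–Poincaré inequality, for $q=1$ and $q=1+1/k$. We obtain

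$$\mathcal F_0(g)+\mathcal G_0(g)\le C|Dg|(B_R),\qquad\sup_{h\in B_R}\mathcal F_h(g)\le C\,\bar g^{\,-1/k}\,|Dg|(B_{2R})^{1+1/k},\tag{4.2}$$

where $\bar g$, assumed positive in the second bound, is the mean of $g$ on $B_{2R}$.

We claim that for $|Df|$-almost every $y$,

$$\sup_{h\in B_R}|\mathcal F_h(g_n)-\mathcal G_h(g_n)|=o\big(|Dg_n|(B_{2R})\big).\tag{4.3}$$

At a diffuse point, the term $\mathcal F_h$ has this order by (4.2). So does $\mathcal G_h$, by $\Gamma\le C(1-\rho)$ and the Lebesgue point property.

At a jump point, $|Dg_n|(B_{2R})$ has a positive limit. Both functionals converge, uniformly in $h\in B_R$, to their values at the limiting step function. For $\mathcal F_h$ this follows from $L^1_{\rm loc}$ convergence, since $\Phi$ is continuous with linear growth. For $\mathcal G_h$ it follows from vague convergence and the Lebesgue point property. The two limiting values agree, by homogeneity of $\Phi$ and the substitution $v=y'+s\nu$ with $y'\in\nu^\perp$. This proves (4.3).

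**Integration over the sample space.** Fix $\varepsilon>0$. Let $E_m$ be the set of $(x,y)$ such that, for $f=f_x$ and some $n\ge m$, the left side of (4.3) is undefined or exceeds $\varepsilon|Dg_n|(B_{2R})$. These sets decrease to a $\Lambda$-null set. Hence the densities $\beta_m$ of the $y$-marginals of $\Lambda|_{E_m}$ decrease to zero almost everywhere.

Fix $\xi$, take $n\ge m$ large, and put $g=f_x(\xi+\cdot/n)$. Suppose first that the ball $\xi+B_{R/n}$ contains a point $y$ with $(x,y)\notin E_m$. Taking $h=n(\xi-y)$ gives

$$|\mathcal F_0(g)-\mathcal G_0(g)|\le\varepsilon|Dg|(B_{3R}).$$

Otherwise the whole ball lies in the $x$-section of $E_m$, and we use the first bound in (4.2). Since $|Dg|(B_R)=n^{k-1}|Df_x|(\xi+B_{R/n})$, the two cases and (4.1) give

$$n\int|\mathcal F_0(g)-\mathcal G_0(g)|\,\lambda(dx)\le C\varepsilon+Cn^k\int_{\xi+B_{R/n}}\beta_m(y)\,dy.$$

Apply Lebesgue's differentiation theorem. Then let $m\to\infty$, and let $\varepsilon\to0$ along a sequence. The left side tends to zero for almost every $\xi$.

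The two integrals being compared are

$$n\int\mathcal F_0(g)\,d\lambda=\int\varphi(v)\,\psi_n(\xi;\mathbf u+v,\mathbf z)\,dv,\qquad n\int\mathcal G_0(g)\,d\lambda=\iint\Gamma(y,\nu,\rho)\,N_{\xi+y/n}(d\nu,d\rho)\,dy.$$

For almost every $\xi$ the second converges to the same expression with $N_\xi$ in place of $N_{\xi+y/n}$. This is Lebesgue's theorem when $\Gamma$ is a function of $y$ times a function of $(\nu,\rho)$, and the general case follows by uniform approximation.

Let $\mathbf u,\mathbf z$ be rational, and let $\varphi$ run through a countable approximate identity. Equicontinuity of $\psi_n$ gives, for almost every $\xi$,

$$\psi_n(\xi;\mathbf u,\mathbf z)\to\iint\Phi\big((\sigma_\rho(s+\nu\cdot u_j))_j\big)\,ds\,\Pi_\xi(d\nu,d\rho).\tag{4.4}$$

This extends to all $\mathbf u$ by equicontinuity, and to all $\mathbf z$ by Theorem 0 and continuity.

The right side of (4.4) is minus the logarithm of the Hellinger transform of Poisson processes with intensities $\sigma_\rho(s+\nu\cdot u)\,ds\,d\Pi_\xi$. These intensities differ by finite signed measures, and the likelihood ratio is (2.6). By Fubini's theorem the conclusion holds for almost every $(\xi,\eta)$.

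**The regular coordinates.** The map $\zeta$ takes values in a separable Hilbert space and is Lipschitz in $\eta$. So $\dot\zeta$ exists almost everywhere and is bounded. Since $\zeta\ge0$, the derivative $\dot\zeta_\theta$ vanishes where $\zeta_\theta=0$.

Lebesgue measure is doubling for the metric $\max(|\xi-\xi'|^{1/2},|\eta-\eta'|)$. Almost every $\theta$ is therefore a Lebesgue point of $\dot\zeta$ for this metric. Fix such a $\theta$ at which (4.4) holds, and put

$$\Delta_n(u,v)=\sqrt n\,(\zeta_{\xi+u/n,\,\eta+v/\sqrt n}-\zeta_\theta)-v\cdot\dot\zeta_\theta.$$

These $L^2$-valued maps are equicontinuous by Condition L, and $\nabla_v\Delta_n\to0$ in $L^1_{\rm loc}(du\,dv)$. For fixed $v$, the difference $\Delta_n(u,v'+v)-\Delta_n(u,v')$ thus tends to zero in $L^1_{\rm loc}(du\,dv')$. By equicontinuity it tends to zero at every point.

Given points $(u_j,v_j)$, write

$$b_j=\zeta_{\xi+u_j/n,\,\eta+v_j/\sqrt n},\qquad c_j=\zeta_{\xi+u_j/n,\,\eta},\qquad e_j=v_j\cdot\dot\zeta_\theta.$$

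We have just shown that $\sqrt n(b_j-c_j)\to e_j$ in $L^2$. Split the sample space using

$$A_n=\{p_\theta=0\}\cup\Big\{\max_j|c_j^2-p_\theta|>n^{-1/4}p_\theta\Big\}.$$

Condition L gives $P_\theta(A_n)=O(n^{-3/4})$. Hence $\int_{A_n}e_j^2\to0$, and so $n\int_{A_n}|\mathbf b-\mathbf c|^2\to0$. Off $A_n$ we have $(c_j-\zeta_\theta)^2\le n^{-1/4}|c_j^2-p_\theta|$, so $n\int_{A_n^c}(c_j-\zeta_\theta)^2\to0$. Since $n\int(\operatorname{osc}\mathbf c)^2$ is bounded, (3.2) gives

$$n\int_{A_n}\Psi(\mathbf b)\,d\lambda=n\int\Psi(\mathbf c)\,d\lambda+o(1).$$

The right side converges to the limit in (4.4).

On the complement, $\sqrt n(b_j-\zeta_\theta)1_{A_n^c}\to e_j$ in $L^2$. Expand $\Psi$ to second order at the diagonal, with domination supplied by (3.2). With $\bar v=\sum_jz_jv_j$, this gives

$$n\int_{A_n^c}\Psi(\mathbf b)\,d\lambda\to2\int\Big[\sum_jz_je_j^2-\Big(\sum_jz_je_j\Big)^2\Big]d\lambda=\frac12\Big[\sum_jz_jv_j^tI(\theta)v_j-\bar v^tI(\theta)\bar v\Big].$$

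This is minus the logarithm of the Hellinger transform of a Gaussian shift. So Condition 3 holds, and the limit is the product of the two experiments:

$$Z_\theta(u,v)=Z_\theta^\circ(u)\exp\{v\cdot N-\tfrac12v^tI(\theta)v\},$$

where $N$ is normal with mean zero and covariance $I(\theta)$, and is independent of $Z_\theta^\circ$. The expected logarithm of the integral over $v$ is $\frac l2\log(2\pi e)-\frac12\log\det I(\theta)$, read as $+\infty$ when $I(\theta)$ is singular. This proves (2.7). $\square$

**Proof of the corollary.** Apply Theorem 1 with $\det\delta_n=n^{-k-l/2}$. The stated lower bound on $H^2$ implies Condition 4. $\square$

## 5. Interpretations and examples

### 5.1. Capacity and reference priors

The quantity $R_n^*$ is the capacity of the channel from $\theta\in K$ to $n$ conditionally independent outputs. By (2.2), $J/\det\delta_n$ may be read as the number of distinguishable inputs per unit volume. Likewise, (1.2) gives the minimax redundancy in universal coding and the minimax cumulative risk in prediction under logarithmic loss.

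Under the assumptions of (2.4), with $\theta_n=\theta$, we have

$$\exp E_\theta\log w(\theta\mid X^n)\sim J(\theta)/\det\delta_n.$$

So under Conditions 1–4, Bernardo's limiting formula produces a prior that no sequence of priors can asymptotically improve upon.

### 5.2. Densities with jumps

*An unknown endpoint and rate.* Let $p_{\xi,\eta}(x)=\eta e^{-\eta(x-\xi)}1_{\{x>\xi\}}$. The corollary applies, $I=\eta^{-2}$, and $\Pi$ is a point mass of size $\eta$ at $(-1,0)$. Here $\int Z^\circ=e^{U}/\eta$ with $U$ standard exponential. For $K$ of positive area,

$$R_n=\frac32\log n+\log\frac{\operatorname{area}(K)}{e\sqrt{2\pi e}}+o(1).$$

*A translated simplex.* Let the observations be uniform on $\xi+A$, where $A\subset\mathbb R^k$ is a simplex. Each facet contributes to $\Pi$ an atom at $\rho=0$, of size equal to its area divided by $\operatorname{vol}(A)$. Then $Z^\circ$ is the indicator of a simplex homothetic to $-A$ with ratio $U/k$, where $U$ is Gamma$(k+1)$. With $\gamma_E$ denoting Euler's constant,

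$$J=\frac{k^k}{\operatorname{vol}(A)}\exp\Big\{k\Big(\gamma_E-\sum_{j=1}^k\frac1j\Big)\Big\}.$$

*A separating hyperplane with label noise.* Let $U$ have a density bounded above and away from zero on a bounded convex open subset of $\mathbb R^k$, and zero elsewhere. We observe $U$ and the indicator of

$$U_k\le\xi_1U_1+\dots+\xi_{k-1}U_{k-1}+\xi_k,$$

reversed with unknown probability $\eta\in(0,1/2)$. Let $\xi$ range over the hyperplanes that meet the open set. On compact parameter sets, the probability that two hyperplanes classify $U$ differently is of exact order $|\xi-\xi'|$. Both parts of the corollary apply, with $l=1$. The density of $U$ need not be continuous.

*The prior is not a Hellinger volume.* For the uniform law on $[a(\xi),b(\xi)]$, with smooth endpoints and $b'>0$,

$$H^2(\xi,\xi+t)\sim h(\xi)|t|,\qquad h=\frac{|a'|+b'}{b-a}.$$

Formula (2.7) gives $J=h/e$ where $a'=0$, but $J=he^{\gamma_E-1}/2$ where $a'=b'$. In a family with intervals of both kinds, the Hellinger prior of Shemyakin (2014), proportional to $h$, therefore loses a positive constant by (2.3).

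### 5.3. Power singularities and the role of Condition 3

For $0<\alpha<2$, consider densities

$$p_\theta(x)=(x-\theta)_+^{\alpha-1}g(x,\theta),\qquad x\in[0,1],\quad\theta\in(0,1),$$

where $y_+^{\alpha-1}=y^{\alpha-1}1_{\{y>0\}}$ and $g$ is positive and continuously differentiable. Take $\delta_n=n^{-1/\alpha}$. Since $n\delta_n^2\to0$, (3.2) allows us to freeze the second argument of $g$. The substitution $x=\theta+\delta_ny$ then gives, locally uniformly,

$$\psi_n(\theta;\mathbf u,\mathbf z)\to g(\theta,\theta)\int\Phi\big(((y-u_j)_+^{\alpha-1})_j\big)\,dy.$$

The integral converges because the integrand is $O(y^{\alpha-3})$ at infinity. Thus Conditions 1–4 hold. By scaling, $J(\theta)=c_\alpha\,g(\theta,\theta)^{1/\alpha}$, where $c_\alpha>0$ depends only on $\alpha$.

Finally, Condition 3 cannot be omitted from Theorem 1. Take two families on disjoint sample spaces, with densities proportional to

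$$(x-\theta)_+^{\alpha-1}\quad\text{and}\quad(x-\theta)_+^{\alpha-1}\ell(x-\theta),\qquad\ell(y)=2+\sin\log\log(e/y).$$

The function $\ell$ is slowly varying at zero and $|y\ell'(y)|\le1$. The same calculation verifies Conditions 1–4 for the second family at rate $(n\ell(n^{-1/\alpha}))^{-1/\alpha}$.

Index the two families by disjoint intervals, and let $K=K_1\cup K_2$ consist of a nondegenerate compact subinterval of each. The union satisfies Conditions 1, 2 and 4 at rate $n^{-1/\alpha}$, and

$$e^{R_n(K)}=e^{R_n(K_1)}+e^{R_n(K_2)}.$$

By Theorem 1 applied to each family, the ratio of the two summands oscillates. Hence $R_n(K)-\alpha^{-1}\log n$ has no limit, and (3.10) shows that no fixed prior is asymptotically least favorable.
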